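\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\KPW}{\mathcal{KP}W}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Finite-Sample Guarantee for Kernel Projected Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample guarantee of Wang, Gao and Xie for the kernel projected Wasserstein distance, a statistic for high-dimensional two-sample testing. The proof inserts, between the two Kantorovich potentials, a function described by digits in $\{0,1,2\}$. One application of the Sudakov--Fernique inequality then controls all such functions and all projectors together. We need no net of the projectors, no majorizing measures, and no previously known convergence rate for empirical measures. The argument covers every order $p\ge1$ and every projected dimension $d$, and it removes two terms from the original bound.
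\end{abstract}

\section{INTRODUCTION}

To calibrate a two-sample test, one must know how large its statistic can be when both samples have the same law. Wang, Gao and Xie \cite{WGX} proposed as a statistic the kernel projected Wasserstein (KPW) distance. It is the largest transport cost between the two samples after they are mapped from $\R^D$ to $\R^d$ by a function in the unit ball $\cF$ of a reproducing kernel Hilbert space (RKHS). Their main statistical result \cite[Theorem~3]{WGX} states that, under the null hypothesis, the distance of order $p$ between samples of size $N$ decays like $N^{-1/\max\{2p,d\}}$ up to logarithms, whatever the value of $D$.

For a single projector this rate is classical, and the difficulty is to make it uniform over $\cF$. The argument in \cite{WGX} quotes the rate for one projector, proves concentration around it, and takes an $\epsilon$-net of $\cF$ in the RKHS norm with $\lceil1/\epsilon\rceil$ elements. The last step has a gap. If the RKHS is infinite-dimensional, as it is for the Gaussian kernel, then $\cF$ has no finite $\epsilon$-net for any $\epsilon<1$. Later work on special cases \cite{Boe,WBX} avoids the net by means of Talagrand's majorizing measure theorem.

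This paper proves the whole theorem from Kantorovich duality and textbook probability inequalities. The steps are the following:
\begin{itemize}
\item A greedy construction bounds the transport cost of any order by a maximum over an explicit finite family of Lipschitz test functions.
\item One Gaussian comparison bounds the expected KPW distance, for every data distribution.
\item The Poincar\'e assumptions enter only at the end, to control deviations. Either one alone gives the required dependence on the sample size and the confidence level.
\end{itemize}

\noindent\textbf{Related Work.}
The net argument of \cite{WGX} follows Lin et al.\ \cite{Lin}, who treat linear projectors in finite dimension. The work closest to ours is that of Boedihardjo \cite{Boe}, who obtains dimension-free bounds for $p=1$ and linear maps from a Hilbert space to $\R^d$. He splits the metric of a Gaussian process into a projector part and a test-function part, and we borrow this splitting. He then uses a product estimate for Talagrand's $\gamma_2$ functional, covering numbers of Lipschitz classes, Dudley's integral and the majorizing measure theorem. Here the explicit process \eqref{eq:Y} replaces these four steps. Wang, Boedihardjo and Xie \cite{WBX} deduce from \cite{Boe} the KPW rate for $d=1$ by reducing to $p=1$. For $d\ge3$ that reduction gives $N^{-1/(pd)}$, which is too slow when $p>1$. Han, Rush and Wiesel \cite{HRW} treat one-dimensional projections of unbounded distributions under eigenvalue decay. Chain rules for composite function classes, also based on majorizing measures, appear in \cite{Maurer,CR}. We know of no earlier complete proof for all $p$ and $d$.

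Several of our devices come from elsewhere. Lemma~\ref{lem:digits} is a dual counterpart of the dyadic coupling bounds in \cite{FG,WB}. Zighem \cite{Zig} regularizes those bounds by convolution, whereas we use McShane's Lipschitz envelope \cite{McShane}. Removing a Lipschitz map by Gaussian comparison is standard \cite{BM}, and so is comparison with a sum of two independent processes, as in Chevet's inequality. Lemma~\ref{lem:dev}(i) is the usual Lipschitz concentration argument, also used in \cite{WGX}. Lemma~\ref{lem:dev}(ii) adapts the idea of del Barrio and Loubes \cite{dBL} of applying the Efron--Stein inequality to transport costs.

Section~\ref{sec:setup} fixes notation, Section~\ref{sec:main} states two lemmas and derives the theorem from them, and Section~\ref{sec:end} concludes. Appendix~\ref{app:prelim} lists the results we quote, and Appendix~\ref{app:proofs} proves the lemmas.

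\section{PROBLEM SETUP}\label{sec:setup}

Fix $p\in[1,\infty)$, an integer $d\ge1$, and distributions $\mu,\nu$ on a Borel set $\mathcal{X}\subseteq\R^D$. The empirical distributions of $n$ independent draws $x_1,\dots,x_n$ from $\mu$ and of $m$ independent draws from $\nu$ are denoted by $\hmu_n$ and $\hnu_m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $f\#\mu$ for a push-forward, and $Pg$ for $\int g\,\mathrm{d}P$. The symbols $\lor$ and $\land$ denote maximum and minimum.

Let $\cH$ be an RKHS of functions $\mathcal{X}\to\R^d$ with matrix-valued kernel $K$. Thus
\begin{equation}\label{eq:reproducing}
\langle f(x),v\rangle=\langle f,K_xv\rangle_{\cH},\qquad \|K_xv\|_{\cH}^2=\langle v,K(x,x)v\rangle ,
\end{equation}
where $K_xv=K(\cdot,x)v$. We take $\cH$ to be separable and its elements to be measurable. Both properties are automatic when the elements are continuous, as they are in Theorem~\ref{thm:main}.

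\begin{definition}[KPW Distance \cite{WGX}]
Let $W(P,Q)$ be the minimum of $\E|U-V|^p$ over all couplings $(U,V)$ of $P$ and $Q$. With $\cF=\{f\in\cH:\|f\|_{\cH}\le1\}$, set
\[
\KPW(\mu,\nu)=\max_{f\in\cF}W(f\#\mu,f\#\nu).
\]
\end{definition}

For the bounded kernels considered below the maximum is attained, because $\cF$ is weakly sequentially compact and weak convergence in $\cF$ implies bounded pointwise convergence. The function $\KPW^{1/p}$ inherits the triangle inequality from $W^{1/p}$.

\section{PERFORMANCE GUARANTEES}\label{sec:main}

Our standing assumption is the diagonal part of \cite[Assumption~1]{WGX}.

\begin{assumption}\label{ass:B}
There is $B>0$ such that $K(x,x)\preceq BI_d$ for all $x\in\mathcal{X}$.
\end{assumption}

\begin{definition}[Poincar\'e Inequalities]
We say that $\mu$ satisfies the Poincar\'e inequality with constant $M$ if $\Var_\mu(u)\le M\int|\nabla u|^2\,\mathrm{d}\mu$ for all smooth $u$ with $u,|\nabla u|\in L^2(\mu)$. It satisfies the projection Poincar\'e inequality with constant $M$ if each $f\#\mu$, $f\in\cF$, satisfies the Poincar\'e inequality with constant $M$.
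\end{definition}

Throughout, $\lesssim$ hides a factor that depends on $(p,B)$ only. In particular the factor does not depend on $d$ or $D$. For $n\ge2$ put
\[
r_n=n^{-\frac1{(2p)\lor d}}(\log n)^{\zeta_{p,d}/p},\qquad \zeta_{p,d}=1\{d=2p\}.
\]

\begin{lemma}[Expectation]\label{lem:mean}
For every distribution $\mu$ and every $n\ge2$, we have $\E[\KPW(\hmu_n,\mu)]\lesssim r_n^p$.
\end{lemma}

\begin{lemma}[Deviation]\label{lem:dev}
Let $n\ge2$ and $\alpha\in(0,1/2]$. The bound
\[
\KPW(\hmu_n,\mu)^{1/p}\lesssim r_n+\sigma\log(1/\alpha)\,n^{-1/(2\lor p)}
\]
holds with probability at least $1-\alpha$ in each of the following cases:
\begin{itemize}
\item[(i)] $\mu$ satisfies the Poincar\'e inequality with constant $M$, every $f\in\cF$ is $L$-Lipschitz, and $\sigma=L\sqrt M$;
\item[(ii)] $\mu$ satisfies the projection Poincar\'e inequality with constant $M$, and $\sigma=1+\sqrt M$.
\end{itemize}
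\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}. They give the main theorem at once. Inequality \eqref{eq:original} below is the statement of \cite[Theorem~3]{WGX}.

\begin{theorem}[Finite-sample Guarantee]\label{thm:main}
Let $\mu=\nu$ satisfy the Poincar\'e and projection Poincar\'e inequalities with constant $M$, and let every $f\in\cF$ be $L$-Lipschitz. Put $\varrho=1+\sqrt M$, and let $N=n\land m\ge2$.\footnote{This restriction only keeps $\log N$ positive. For $N=1$, with $\log N$ read as $\log2$ when $d=2p$, the bounds are trivial because $\KPW^{1/p}\le2\sqrt B$.} Then, with probability at least $1-2\alpha$,
\begin{equation}\label{eq:strong}
\KPW(\hmu_n,\hnu_m)^{1/p}\lesssim r_N+\varrho\log(1/\alpha)\,N^{-1/(2\lor p)}(L\land1).
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:original}
\begin{aligned}
\KPW(\hmu_n,\hnu_m)^{1/p}\lesssim{}& r_N+N^{-1/(2\lor p)}\sqrt{\log N}+N^{-1/p}\log N\\
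&+\max\Big\{\varrho\log(1/\alpha),\sqrt{\varrho\log(1/\alpha)}\Big\}N^{-1/(2\lor p)}L^{1/p}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\alpha\le1/2$. Since $\mu=\nu$,
\begin{equation}\label{eq:triangle}
\KPW(\hmu_n,\hnu_m)^{1/p}\le\KPW(\hmu_n,\mu)^{1/p}+\KPW(\hnu_m,\nu)^{1/p}.
\end{equation}
Apply Lemma~\ref{lem:dev} to both terms, using case (i) if $L\le1$ and case (ii) if $L>1$. As $r_n\lor r_m\lesssim r_N$, a union bound gives \eqref{eq:strong}. Then \eqref{eq:original} follows from $L\land1\le L^{1/p}$.
\end{proof}

\begin{remark}\label{rem:M}
The letter $M$ denotes the constant of both Poincar\'e inequalities in \cite{WGX}, and we have taken it to be valid for both. This reading is necessary: \eqref{eq:original} is false if $\varrho$ may depend only on the ordinary Poincar\'e constant. Appendix~\ref{app:example} gives an example.
\end{remark}

\subsection{Performance Guarantees for \texorpdfstring{$p\in[1,2)$}{1<=p<2}}

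Lemma~\ref{lem:mean} also yields the companion result \cite[Theorem~4]{WGX}, which assumes no Poincar\'e inequality. Again two terms of the original bound can be dropped.

\begin{theorem}[Distribution-free Guarantee]\label{thm:small}
Let $p\in[1,2)$, $\mu=\nu$ and $N=n\land m\ge2$. With probability at least $1-2\alpha$,
\[
\KPW(\hmu_n,\hnu_m)^{1/p}\lesssim r_N+N^{1/2-1/p}\sqrt{\log(1/\alpha)}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:reproducing}, every $f\in\cF$ satisfies $|f|\le\sqrt B$. Changing one observation therefore changes $\KPW(\hmu_n,\mu)^{1/p}$ by at most $2\sqrt B\,n^{-1/p}$. Apply Theorem~\ref{thm:ES} with $c=4Bn^{1-2/p}$, bound the mean by Lemma~\ref{lem:mean} and Jensen's inequality, and use \eqref{eq:triangle}.
\end{proof}

\section{CONCLUSION}\label{sec:end}

The expected KPW distance is controlled by two properties of the RKHS ball: its elements are uniformly bounded, and its Gaussian width on $n$ points is at most $\sqrt{ndB}$. The proof of Lemma~\ref{lem:mean} uses nothing else about $\cF$, so it applies to any other class of projectors with these properties. As in \cite{WGX}, the guarantees concern the exact distance. We have not addressed its computation.

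\appendices

\section{PRELIMINARY TECHNICAL RESULTS}\label{app:prelim}

Let $\Omega=\{z\in\R^d:|z|\le1/2\}$, a set of diameter $1$.

\begin{theorem}[Kantorovich Duality {\cite[Theorem~5.10]{Villani}}]\label{thm:dual}
For distributions $P,Q$ on $\Omega$, the cost $W(P,Q)$ is the maximum of $P\varphi-Q\psi$ over continuous functions $\varphi,\psi$ with
\begin{equation}\label{eq:feasible}
\varphi(z)-\psi(w)\le|z-w|^p\qquad\text{for all }z,w\in\Omega .
\end{equation}
Some optimal pair has $\varphi(z)=\min_{w\in\Omega}\{\psi(w)+|z-w|^p\}$, so that $\varphi$ is $p$-Lipschitz. For an optimal pair and an optimal coupling $(U,V)$, we have $\varphi(U)-\psi(V)=|U-V|^p$ almost surely.
\end{theorem}

\begin{theorem}[Sudakov--Fernique Inequality {\cite[Theorem~7.2.11]{Ver}}]\label{thm:SF}
If separable centered Gaussian processes $X,Y$ satisfy $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup_tX_t\le\E\sup_tY_t$.
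\end{theorem}

We also use two elementary facts about independent standard Gaussian variables $\gamma_i$; see \cite{LT}. The first is $\E\max_{i\le k}\gamma_i\le\sqrt{2\log k}$. The second is symmetrization: for a separable, uniformly bounded class of functions $h$, and $(\gamma_i)$ independent of the sample,
\begin{equation}\label{eq:symm}
\E\sup_h(\hmu_n-\mu)h\le\frac{\sqrt{2\pi}}n\,\E\sup_h\sum_{i=1}^n\gamma_ih(x_i).
\end{equation}

\begin{theorem}[Concentration under a Poincar\'e Inequality {\cite[Section~4]{BL}}]\label{thm:poincare}
If $\mu$ satisfies the Poincar\'e inequality with constant $M$, then so does $\mu^{\otimes n}$. Every $\Lambda$-Lipschitz function $S$ on $\R^{Dn}$ then satisfies $\mu^{\otimes n}\{S>\E S+\Lambda\sqrt M\,t\}\le3e^{-t}$ for $t>0$.
\end{theorem}

\begin{theorem}[Exponential Efron--Stein Inequality {\cite[Corollary~3]{BLM}}]\label{thm:ES}
Let $S$ be a bounded function of independent variables $x_1,\dots,x_n$. Let $S_i$ be its value when $x_i$ is replaced by an independent copy $x_i'$, and let $\E'$ denote expectation over the copies. If $\sum_i\E'(S-S_i)_+^2\le c$ almost surely, then $\Pr\{S>\E S+2\sqrt{ct}\}\le e^{-t}$ for $t>0$.
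\end{theorem}

\section{TECHNICAL PROOFS IN SECTION~\ref{sec:main}}\label{app:proofs}

Replacing $K$ by $K/(4B)$ divides every projector by $2\sqrt B$, and affects Lemmas~\ref{lem:mean} and~\ref{lem:dev} only through factors depending on $(p,B)$. In proving them we therefore assume $B=1/4$. By \eqref{eq:reproducing}, every $f\in\cF$ then takes values in $\Omega$.

\subsection{Proof of Lemma~\ref{lem:mean}}

For $j\ge1$, let $\cQ_j$ be the partition of $\Omega$ induced by the coarsest dyadic grid whose cubes have diameter at most $2^{-j/p}$. These partitions are nested. The cubes that meet $\Omega$ have side greater than $2^{-j/p}/(2\sqrt d)$, and they lie in a ball of radius $3/2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $3\sqrt{2\pi e}<13$. Hence the number of cells of $\cQ_j$ is at most
\[
q_j=(13\cdot2^{j/p})^d .
\]

Let $\cA_j$ be the set of functions $\Omega\to\{0,1,2\}$ that are constant on each cell of $\cQ_j$. It has at most $3^{q_j}$ elements. Fix $J\ge1$, and for $a=(a_1,\dots,a_J)\in\cA=\cA_1\times\dots\times\cA_J$ define
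\[
g_a(z)=\inf_{w\in\Omega}\bigg\{\sum_{j=1}^J2^{-j}a_j(w)+p|z-w|\bigg\}.
\]
Each $g_a$ is $p$-Lipschitz. If $k$ is the first index with $a_k\ne b_k$ (and $k=\infty$ when $a=b$), then
\begin{equation}\label{eq:close}
\sup_\Omega|g_a-g_b|\le\sum_{j\ge k}2\cdot2^{-j}=4\cdot2^{-k}.
\end{equation}

\begin{lemma}[Finitely Many Test Functions]\label{lem:digits}
For all distributions $P,Q$ on $\Omega$,
\[
W(P,Q)\le2^{1-J}+\max_{a\in\cA}\,(P-Q)g_a .
\]
\end{lemma}

\begin{proof}
Take an optimal pair $(\varphi,\psi)$ with $\varphi$ $p$-Lipschitz, and add a common constant so that $\max\varphi=2$. Then $\psi\ge1$ by \eqref{eq:feasible}. We choose $a_1,\dots,a_J$ in turn so that the partial sums $s_j=\sum_{i\le j}2^{-i}a_i$ satisfy
\begin{equation}\label{eq:sandwich}
\varphi-2^{1-j}\le s_j\le\psi .
\end{equation}
This holds for $s_0=0$. Suppose it holds for $j-1$, and let $C$ be a cell of $\cQ_j$. By nestedness, $s_{j-1}$ is constant on $C$. Let $a_j$ take on $C$ the least value in $\{0,1,2\}$ for which the left inequality in \eqref{eq:sandwich} holds on $C$. The value $2$ qualifies, by the induction hypothesis. If the least value is $0$, then $s_j=s_{j-1}\le\psi$ on $C$. Otherwise, minimality gives a point $z\in C$ with $s_j(z)<\varphi(z)-2^{-j}$. For every $w\in C$ we then have
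\[
s_j(w)=s_j(z)<\varphi(z)-|z-w|^p\le\psi(w).
\]
This proves \eqref{eq:sandwich}.

Since $\varphi-2^{1-J}$ is $p$-Lipschitz and lies below $s_J$, the definition of $g_a$ gives $\varphi-2^{1-J}\le g_a\le s_J\le\psi$. Therefore $W(P,Q)=P\varphi-Q\psi\le2^{1-J}+(P-Q)g_a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Lemma~\ref{lem:digits} and \eqref{eq:symm} give
\begin{equation}\label{eq:X}
\E[\KPW(\hmu_n,\mu)]\le2^{1-J}+\frac{\sqrt{2\pi}}n\,\E\sup_{f\in\cF,\,a\in\cA}X_{f,a},
\qquad X_{f,a}=\sum_{i=1}^n\gamma_i\,g_a(f(x_i)).
\end{equation}
Condition on the sample. Take standard Gaussian vectors $\Gamma_1,\dots,\Gamma_n$ in $\R^d$, and a standard Gaussian variable $\xi_{j,h}$ for each $j\le J$ and $h\in\cA_j$, all independent. Set
\begin{equation}\label{eq:Y}
Y_{f,a}=\sqrt2\,p\sum_{i=1}^n\langle\Gamma_i,f(x_i)\rangle+4\sqrt n\sum_{j=1}^J2^{-j}\xi_{j,a_j}.
\end{equation}
With $k$ as in \eqref{eq:close},
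\[
\E(X_{f,a}-X_{f',b})^2\le2p^2\sum_{i=1}^n|f(x_i)-f'(x_i)|^2+32n\,4^{-k}\le\E(Y_{f,a}-Y_{f',b})^2 .
\]
The first inequality uses \eqref{eq:close} and the Lipschitz property of $g_a$. The second holds because $\xi_{k,a_k}$ and $\xi_{k,b_k}$ are independent. Theorem~\ref{thm:SF} now gives $\E\sup X\le\E\sup Y$.

For the first sum in \eqref{eq:Y}, the reproducing property gives
\[
\E\sup_{f\in\cF}\sum_i\langle\Gamma_i,f(x_i)\rangle=\E\Big\|\sum_iK_{x_i}\Gamma_i\Big\|_{\cH}\le\Big(\sum_i\operatorname{tr}K(x_i,x_i)\Big)^{1/2}\le\sqrt{nd}.
\]
For the second, $\E\max_{h\in\cA_j}\xi_{j,h}\le\sqrt{2q_j\log3}$. Since $d\le q_1$, substitution in \eqref{eq:X} yields
\begin{equation}\label{eq:series}
\E[\KPW(\hmu_n,\mu)]\lesssim2^{-J}+\sum_{j=1}^J2^{-j}\sqrt{q_j/n}.
\end{equation}

It remains to choose $J$. If $q_1>n$, then $r_n\gtrsim n^{-1/d}>1/26$, and the lemma follows from $\KPW\le1$. Otherwise let $J$ be the largest integer with $q_J\le n$. Then $2^{-J}<2\cdot13^pn^{-p/d}\lesssim r_n^p$. The sum in \eqref{eq:series} is geometric with ratio $2^{d/(2p)-1}$. As $d$ is an integer, this ratio either equals $1$ or is bounded away from $1$ in terms of $p$. Hence
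\[
\sum_{j=1}^J2^{-j}\sqrt{q_j/n}\lesssim
\begin{cases}
13^p\,n^{-1/2}, & d<2p,\\
13^pJ\,n^{-1/2}\lesssim n^{-1/2}\log n, & d=2p,\\
2^{-J}\sqrt{q_J/n}\le2^{-J}, & d>2p.
\end{cases}
\]
In each case the result is $\lesssim r_n^p$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dev}}

Write $Z=\KPW(\hmu_n,\mu)^{1/p}$ and $t=\log(1/\alpha)\ge\log2$. Lemma~\ref{lem:mean} says that $\|Z\|_p\lesssim r_n$.

\begin{proof}[Proof of case (i)]
For two samples $x,x'\in\mathcal{X}^n$, the triangle inequality gives
\[
|Z(x)-Z(x')|\le L\Big(\frac1n\sum_i|x_i-x_i'|^p\Big)^{1/p}\le Ln^{-1/(2\lor p)}|x-x'|.
\]
Extend $Z$ to $\R^{Dn}$ with the same Lipschitz constant, and apply Theorem~\ref{thm:poincare} at level $t+\log3\le3t$.
\end{proof}

\begin{proof}[Proof of case (ii)]
Let $\beta=(p-1)\land1$ and $\kappa=p-\beta$, with the convention $0^0=1$. We verify the hypothesis of Theorem~\ref{thm:ES} for $S=Z^\kappa$. It is trivial where $Z=0$, so fix a sample with $Z>0$.

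Choose an optimal projector $f$. For $W(f\#\hmu_n,f\#\mu)$, choose an optimal coupling $(U,V)$ and an optimal pair $(\varphi,\psi)$ with $\varphi$ $p$-Lipschitz. The length $R=|U-V|$ satisfies $R\le1$ and $\|R\|_p=Z$. Since $2\beta\le p$,
\begin{equation}\label{eq:R}
\|R\|_2\lor\|R^{p-1}\|_2\le\|R^\beta\|_2\le Z^\beta .
\end{equation}
The triple $(f,\varphi,\psi)$ remains feasible when $x_i$ is replaced by $x_i'$. The new value $Z_i$ therefore satisfies $Z^p-Z_i^p\le[\varphi(f(x_i))-\varphi(f(x_i'))]/n$. With $V'\sim f\#\mu$ independent of $(U,V)$, it follows that
\begin{equation}\label{eq:resample}
\sum_i\E'(Z^p-Z_i^p)_+^2\le\frac1n\|\varphi(U)-\varphi(V')\|_2^2 .
\end{equation}

To bound the right side, we apply the Poincar\'e inequality to the locally Lipschitz function
\[
u(v)=\max_{z\in\Omega}\{\varphi(z)-2|z-v|^p\},\qquad v\in\R^d .
\]
Almost surely, every maximizer $z$ at $v=V$ satisfies
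\[
\varphi(z)-2|z-V|^p\ge\varphi(U)-2R^p=\psi(V)-R^p\ge\varphi(z)-|z-V|^p-R^p ,
\]
so that $|z-V|\le R$. This has two consequences:
\[
\varphi(V)\le u(V)\le\varphi(V)+pR,\qquad \lip u(V)\le2pR^{p-1}.
\]
Here $\lip u(v)$ is the limit of the Lipschitz constants of $u$ on balls shrinking to $v$. The second bound holds because, by compactness, maximizers at points tending to $V$ lie within $R+o(1)$ of $V$. The mollifications $u_\epsilon$ converge to $u$ uniformly on $\Omega$, and their gradients are uniformly bounded there, with $\limsup_{\epsilon\to0}|\nabla u_\epsilon|\le\lip u$. The Poincar\'e inequality for $f\#\mu$ and Fatou's lemma thus give $\Var u(V)\le4p^2M\|R^{p-1}\|_2^2$. Since also $|\varphi(U)-\varphi(V)|\le pR$, we obtain from \eqref{eq:R} that
\begin{equation}\label{eq:potential}
\|\varphi(U)-\varphi(V')\|_2\le3p\|R\|_2+\|u(V)-u(V')\|_2\lesssim(1+\sqrt M)Z^\beta=\sigma Z^\beta .
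\end{equation}

If $Z_i\le Z$, then $Z^\kappa-Z_i^\kappa\le Z^{-\beta}(Z^p-Z_i^p)$. Hence \eqref{eq:resample} and \eqref{eq:potential} give $\sum_i\E'(Z^\kappa-Z_i^\kappa)_+^2\lesssim\sigma^2/n$ for every sample. We have $\E Z^\kappa\lesssim r_n^\kappa$ and $\sqrt t\lesssim t$. By Theorem~\ref{thm:ES}, with probability at least $1-\alpha$,
\[
Z^\kappa\lesssim r_n^\kappa+\sigma t\,n^{-1/2}.
\]
If $p\le2$, then $\kappa=1$ and this is the claim. If $p>2$, then $\kappa=p-1$ and
\[
\sigma t\,n^{-1/2}=\big(n^{-1/(2p)}\big)^{p-2}\cdot\sigma t\,n^{-1/p}\lesssim\big(r_n+\sigma t\,n^{-1/p}\big)^{\kappa}.
\]
Taking $\kappa$-th roots finishes the proof.
\end{proof}

\subsection{Example for Remark~\ref{rem:M}}\label{app:example}

This example is not used in the proofs above. Take $D=d=1$, $p=2$, $n=m$ and $L=n^{1/4}$. Let $h(x)=(Lx)_+\land1$ and $K(x,x')=h(x)h(x')$, so that $B=1$ and $\cF=\{ch:|c|\le1\}$. Let $\mu=\nu$ be supported on $I=[-1,1+1/L]$, with density $\rho$ proportional to $1/L$ on $(0,1/L)$ and to $1$ on the rest of $I$. Then $\int_I1/\rho\le9$, so the Cauchy--Schwarz inequality gives
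\[
\Var_\mu(u)\le\Big(\int_I|u'|\Big)^2\le9\int|u'|^2\,\mathrm{d}\mu\qquad\text{for every }n.
\]

Put $\Delta_n=\hnu_n\{h=1\}-\hmu_n\{h>0\}$. Any coupling of $h\#\hmu_n$ and $h\#\hnu_n$ moves mass at least $\Delta_n$ from $0$ to $1$, so $\KPW(\hmu_n,\hnu_n)\ge\Delta_n$. For independent samples, the central limit theorem shows that $\sqrt n\,\Delta_n$ converges in law to $\mathcal{N}(-1/2,1/2)$. On the other hand, for fixed $\varrho$ and $\alpha$ the right side of \eqref{eq:original} is $(1+o(1))n^{-1/4}$. If $\varrho$ depended only on the ordinary Poincar\'e constant, a single constant $C$ would therefore satisfy $\limsup_n\Pr\{\sqrt n\,\Delta_n>C\}\le2\alpha$ for every $\alpha>0$. This contradicts the Gaussian limit.

\end{document}
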